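# THE SHARP ORDER OF THE EXCEPTIONAL SETS FOR FIRST-ORDER OPTIMALITY CONDITIONS IN LIPSCHITZ PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Introduction

Y. Yoshinaga [12] sharpened the multiplier rules of F. H. Clarke [1] and J. B. Hiriart-Urruty [7] by means of the upper Dini derivative $f^\square(x;\cdot)$ and the set $\partial^*f(x)$ of its linear minorants. His most precise conditions, (5.8) and (5.9) of [12], are shown there to be necessary when the Dini derivatives involved are convex. Without convexity, $\partial^*f(x)$ can be empty and both conditions can fail. We ask how often this happens.

On the line, $\partial^*f(x)$ is empty at only countably many points, by a theorem of G. C. Young [13]. For a locally Lipschitz function on $\mathbb R^n$, results of D. Preiss and L. Zajíček [11] and A. D. Ioffe [9] show that these points form a $\sigma$-porous set. This does not bound their dimension below $n$. Finer information is known for directionally differentiable functions (H. Luiro [10]), but the value function of a Lipschitz program need not be of that kind.

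We determine the codimension of the exceptional set up to an absolute constant factor. Among locally Lipschitz functions on $\mathbb R^n$, the largest Hausdorff dimension of $\{x\mid\partial^*f(x)=\emptyset\}$ is $n-\varepsilon_n$, where

$$c/n\le\varepsilon_n\le 1/n$$

and $c>0$ does not depend on $n$. The same holds for packing dimension. The constant $c$ given by the proof is very small, and we do not find the exact value of $\varepsilon_n$ for $n\ge2$.

Section 1 defines $\varepsilon_n$ by an extremal problem on the integer lattice. Section 2, the main part of the paper, proves $\varepsilon_n\ge c/n$. Section 3 identifies the dimension of the exceptional set. Section 4 treats locally Lipschitz programs with $m$ inequality constraints in a separable Banach space. Condition (5.9) of [12] is shown to hold without convexity for all right-hand sides outside a set of dimension at most $m-\varepsilon_m$. A similar result is given for (5.8) in finite dimensions, when translations of the data are included among the parameters. Section 5 gives the Kuhn-Tucker form under calmness and shows that $m-\varepsilon_m$ cannot be lowered.

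Our lattice problem resembles Loh's problem on 2-increasing sequences, for which W. T. Gowers and J. Long [5] obtained a power saving by a different method. Summing entropy over scales (cf. [8]) and localizing a measure by noisy observations (cf. [3]) are known ideas. The passage from value functions to multipliers follows Clarke [1].

## 1. Gradients and graded sets

Let $f$ be a locally Lipschitz function on a real Banach space $X$. As in [12], put

$$f^\square(x;d)=\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t,$$

$$\partial^*f(x)=\{\zeta\in X^*\mid\langle d,\zeta\rangle\le f^\square(x;d)\quad\forall d\in X\}.$$

The function $f^\square(x;\cdot)$ is positively homogeneous and Lipschitz. For $x_0\in Q\subset X$, the cone $\mathcal T^*(Q;x_0)$ consists of the vectors $d$ for which there are points $x(t)=x_0+td+o(t)$ in $Q$ for all small $t>0$ (cf. [12], Proposition 6). Its polar cone is $N^*(Q;x_0)$.

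DEFINITION 1. Let $X=\mathbb R^n$ and $1\le k\le n$. We denote by $Z_k(f)$ the set of points $x$ for which there are $d_0,\dots,d_k$ with

$$\sum_{i=0}^kd_i=0,\qquad\sum_{i=0}^kf^\square(x;d_i)<0.\tag{1.1}$$

PROPOSITION 1. *For $X=\mathbb R^n$ we have $Z_n(f)=\{x\mid\partial^*f(x)=\emptyset\}$.*

PROOF. Clearly (1.1) excludes a linear minorant. Conversely, suppose that the half-spaces $\{\zeta\mid\langle d,\zeta\rangle\le f^\square(x;d)\}$ have empty intersection. Finitely many of them have compact intersection. By compactness and Helly's theorem, some $n+1$ of them have empty intersection. Farkas' lemma and positive homogeneity give (1.1). ∎

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Put $e_0=-(e_1+\dots+e_n)$ and $[N]=\{0,\dots,N-1\}$.

DEFINITION 2. A set $A\subset[N]^n$ is *graded of order $N$* if there is a map $T:A\to[N]$ such that $T(a)<T(a')$ whenever $a,a'\in A$ and $a'=a+te_i$ for some $t>0$ and $0\le i\le n$. Let $\alpha_n(N)$ be the largest cardinality of such a set, and put

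$$\varepsilon_n=n-\limsup_{N\to\infty}\frac{\log\alpha_n(N)}{\log N}.$$

The function $\alpha_n$ is nondecreasing. We have $\alpha_1(N)=1$, so $\varepsilon_1=1$.

PROPOSITION 2. $\varepsilon_n\le1/n$.

PROOF. Let $n\ge2$, and let $V>n+1$ be a multiple of $n!$. The integers $v_i=(i+1)V+1$ $(0\le i\le n)$ are pairwise coprime. Consider the points $\sum_{i=0}^nm_iv_ie_i$, where the $m_i$ are integers with $0\le m_iv_i<V^n$.

Suppose that $\sum_i(m_i'-m_i)v_ie_i=te_j$. The $n$ numbers $(m_i'-m_i)v_i$ with $i\ne j$ then have a common value. It is divisible by $\prod_{i\ne j}v_i>V^n$ and has modulus less than $V^n$, so it is zero. Hence $t=(m_j'-m_j)v_j$.

Thus the points are distinct, and $T=\sum_im_i$ increases as required. After a translation they form a graded set of order $2V^n$ with at least $(V^{n-1}/(n+2))^{n+1}$ elements. Let $V\to\infty$. ∎

## 2. The size of graded sets

THEOREM 1. *There is an absolute constant $c>0$ such that $c/n\le\varepsilon_n\le1/n$ for every $n\ge1$.*

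We shall observe a random point of a graded set with increasing precision, and at each step ask one question about its value of $T$. If the set is too large, the relation $\sum_ie_i=0$ forces later observations of the position to reveal little about the answers. This is impossible, since the position determines $T$. To obtain the order $1/n$, every error that accumulates over the steps must be estimated with constants independent of $n$.

We write $H$ for entropy and $D(\mathsf P\|\mathsf Q)$ for relative entropy. We use the chain rules, Pinsker's inequality $\|\mathsf P-\mathsf Q\|_1^2\le2D(\mathsf P\|\mathsf Q)$ (see [2]), and the following consequence of Jensen's inequality:

$$\int\varphi\,d\mathsf P\le D(\mathsf P\|\mathsf Q)+\log\int e^\varphi\,d\mathsf Q.\tag{2.1}$$

Throughout this section,

$$R=1000,\qquad N=R^K,\qquad r_j=R^{K-j},$$

and $A$ is a nonempty graded set of order $N$. The index $i$ runs from $0$ to $n$, and $\partial_i$ is the derivative along $e_i$, so that $\sum_i\partial_i=0$. Constants $C_n$ depend only on $n$.

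**Levels along lines.** Put $\tau(a)=2T(a)+1$. Let $\mathcal L_i$ be the set of lines parallel to $e_i$ that meet $A$. Parametrize each as $\ell(t)=\ell(0)+te_i$ with $\ell(0)\in A$. Define $\tau_\ell(t)=0$ before the first point of $A$ on $\ell$. Otherwise let $t_0\le t$ be the largest number with $\ell(t_0)\in A$, and put

$$\tau_\ell(t)=\begin{cases}\tau(\ell(t_0))&\text{if }t<t_0+1,\\ \tau(\ell(t_0))+1&\text{if }t\ge t_0+1.\end{cases}$$

This function is nondecreasing, and it takes each odd value on at most one unit interval. For $u\in\mathbb Z+\frac12$ put $t_\ell(u)=\inf\{t\mid\tau_\ell(t)>u\}\in[-\infty,\infty]$. A *window* is an interval $I=(u_-,u_+)$ with endpoints in $\mathbb Z+\frac12$. Its length is $|I|$.

**Observations.** Let $\gamma$ be the probability measure on $\mathbb R^{n+1}$ with density $\prod_i\frac12e^{-|\xi^i|}$, and put $\pi\xi=\sum_i\xi^ie_i$. Let $P$ be uniform on $A$ and let $\xi_0,\xi_1,\dots$ have law $\gamma$, all independently. Put

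$$Y_j=P+\sum_{l\ge j}r_l\,\pi\xi_l.$$

The density $\kappa_j$ of $Y_j-P$ is positive and continuously differentiable. It is a dilate of $\kappa_K$, which depends only on $n$. We have

$$\begin{aligned}\kappa_j(y)&=\int\kappa_{j+1}(y-r_j\pi\xi)\,\gamma(d\xi),\\ r_j\partial_i\kappa_j(y)&=-\int\operatorname{sgn}(\xi^i)\,\kappa_{j+1}(y-r_j\pi\xi)\,\gamma(d\xi).\end{aligned}\tag{2.2}$$

In particular,

$$|r_j\partial_i\log\kappa_j|\le1.\tag{2.3}$$

For $0\le j\le K$ define

$$p_j(y,I)=\sum_{a\in A,\ \tau(a)\in I}\kappa_j(y-a),\qquad q_{i,j}(y,I)=\sum_{\ell\in\mathcal L_i}\int_{\{\tau_\ell\in I\}}\kappa_j(y-\ell(t))\,dt,$$

$$\sigma_{i,j}(y,u)=\sum_{\ell\in\mathcal L_i,\ |t_\ell(u)|<\infty}\kappa_j\bigl(y-\ell(t_\ell(u))\bigr).$$

These functions also satisfy (2.2). By (2.3) and $r_j\ge1$,

$$e^{-1}p_j(y,I)\le q_{i,j}(y,I)\le e^n.\tag{2.4}$$

For the upper bound, compare $\sum_{a\in\mathbb Z^n}\kappa_j(z-a)$ with $\int\kappa_j=1$. Since $\tau_\ell$ is nondecreasing,

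$$\partial_iq_{i,j}(y,I)=\sigma_{i,j}(y,u_-)-\sigma_{i,j}(y,u_+).\tag{2.5}$$

When $q_{i,j}(y,I)>0$, put

$$\beta_{i,j}(y,I)=r_j\,\frac{\sigma_{i,j}(y,u_-)+\sigma_{i,j}(y,u_+)}{q_{i,j}(y,I)}.$$

This is the rate at which lines near $y$ enter or leave the window.

**Questions.** For each window $I$, fix a division into at most $R^2$ consecutive windows of length at most $\lceil|I|/R^2\rceil$. Let $J_j(y,I)$ be the first of them at whose right end the cumulative $p_j(y,\cdot)$-mass in $I$ is at least $\frac12p_j(y,I)$.

Start with $I_0=(-\frac12,2N+\frac12)$. Given $I_j$, put $J_j=J_j(Y_j,I_j)$. Its endpoints cut $I_j$ into at most three *pieces*. Let $I_{j+1}$ be the piece containing $\tau(P)$. Then

$$p_j(Y_j,I_{j+1})\le\tfrac12p_j(Y_j,I_j)\quad\text{unless }I_{j+1}=J_j.\tag{2.6}$$

Let $\omega_j=(I_0,J_0,\dots,I_j,J_j)$. For a fixed possible value $\omega$ of $\omega_j$, let $\chi_\omega(y)$ be the probability that, for every $l\le j$, the point $y+\sum_{m=l}^jr_m\pi\xi_m$ leads to the choice of $J_l$ in $I_l$ recorded in $\omega$. For the empty history $\omega_{-1}$ put $\chi=1$.

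The variables $\xi_0,\dots,\xi_j$ are independent of $(P,Y_{j+1})$. Hence $(Y_{j+1},\omega_j)$ has the density

$$|A|^{-1}p_{j+1}(y,I_j)\,\chi_\omega(y).\tag{2.7}$$

Similarly, given $Y_j$, the history $\omega_j$ says nothing about $(P,\xi_j)$ except that $\tau(P)\in I_j$. Thus the conditional law of $(\xi_j,I_{j+1})$ given $(Y_j,\omega_j)$ is

$$\mathsf P_j(d\xi,I')=\frac{p_{j+1}(Y_j-r_j\pi\xi,I')}{p_j(Y_j,I_j)}\,\gamma(d\xi),$$

where $I'$ runs over the pieces. Define the probability measure $\mathsf Q_{i,j}$ by the same formula with $q_{i,\cdot}$ in place of $p$.

Write $\beta_{i,j}=\beta_{i,j}(Y_j,I_j)$ and $w_{i,j}=r_j(\partial_i\log p_j)(Y_j,I_j)$. Then $|w_{i,j}|\le1$. Put

$$\Delta_j=\sum_i\mathbb E\,D(\mathsf P_j\|\mathsf Q_{i,j}),\qquad b_j=\sum_i\mathbb E\min\{1,\beta_{i,j}\},\qquad S_j=\sum_i\mathbb E\,w_{i,j}^2.$$

By (2.3) and (2.4), the expectations used below are finite.

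LEMMA 1. *We have $S_j\le4\Delta_j+2b_j$ for $j<K$, and*

$$\sum_{j<K}\Delta_j\le(n+1)\log(N^n/|A|)+C_n.$$

PROOF. By (2.2), the means of $-\operatorname{sgn}\xi^i$ under $\mathsf P_j$ and $\mathsf Q_{i,j}$ are $w_{i,j}$ and $r_j(\partial_i\log q_{i,j})(Y_j,I_j)$. By (2.5), the latter has modulus at most $\min\{1,\beta_{i,j}\}$. Pinsker's inequality gives the first assertion.

For each $i$ the relative entropies telescope:

$$\sum_{j<K}\mathbb E\,D(\mathsf P_j\|\mathsf Q_{i,j})=\mathbb E\log\frac{p_K}{q_{i,K}}(Y_K,I_K)-\mathbb E\log\frac{p_0}{q_{i,0}}(Y_0,I_0).$$

By (2.3), $p_0(Y_0,I_0)\ge e^{-n}|A|\,\kappa_0(Y_0-P)$. Hence $\mathbb E\log p_0(Y_0,I_0)\ge\log(|A|/N^n)-C_n$. Now use (2.4). ∎

The next lemma shows that the choice of the windows depends smoothly on the position, with a bound independent of $n$.

LEMMA 2. *If $\omega$ is a value of $\omega_j$, then $\chi_\omega$ is continuously differentiable and $|r_j\partial_i\chi_\omega|\le\chi_\omega$. Moreover, the numbers*

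$$V_j=\sum_i\mathbb E\bigl[r_{j+1}(\partial_i\log\chi_{\omega_j})(Y_{j+1})\bigr]^2$$

*satisfy $\sum_{j<K}V_j\le K$.*

PROOF. We can write $\chi_\omega(y)=\int\psi_\omega(y+r_j\pi\xi)\gamma(d\xi)$ with $0\le\psi_\omega\le1$. Differentiating the density of $\gamma$ proves the first assertion. It also shows that

$$m_i:=r_j(\partial_i\log\chi_{\omega_j})(Y_{j+1})=\int\operatorname{sgn}\xi^i\,d\nu,$$

where $\nu$ is the conditional law of $\xi_j$ given $(P,Y_{j+1},\omega_j)$. Apply (2.1) to $\varphi=\sum_im_i\operatorname{sgn}\xi^i$. Since $\cosh t\le e^{t^2/2}$, we get $\sum_im_i^2\le2D(\nu\|\gamma)$. Further,

$$\begin{aligned}\mathbb E\,D(\nu\|\gamma)&=H(\omega_j\mid P,Y_{j+1})-H(\omega_j\mid P,Y_{j+1},\xi_j)\\&=H(\omega_j\mid P,Y_{j+1})-H(\omega_{j-1}\mid P,Y_j).\end{aligned}$$

Indeed, $\omega_j$ is determined by $(\omega_{j-1},P,Y_j)$, and $\omega_{j-1}$ is conditionally independent of $\xi_j$ given $(P,Y_j)$.

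The sum over $j<K$ is $H(\omega_{K-1}\mid P,Y_K)$. Given $P$, the history consists of $K$ choices among at most $R^2$ alternatives each. Thus $\sum_{j<K}V_j\le2R^{-2}K\log R^2\le K$. ∎

LEMMA 3. *We have*

$$\sum_{j<K}b_j\le4\sum_{j<K}\Delta_j+12\sum_{j<K}\sqrt{\Delta_j}\,\bigl(\sqrt{S_{j+1}}+\sqrt{V_j}\bigr).$$

PROOF. Fix $j<K$. By the chain rule, $\mathbb E\,D(\mathsf P_j\|\mathsf Q_{i,j})=\delta_i'+\delta_i''$. Here $\delta_i'$ is the contribution of $\xi_j$, and $\delta_i''$ is that of $I_{j+1}$ given $\xi_j$.

(a) Put $\beta_i'=\beta_{i,j+1}(Y_{j+1},I_j)$. By (2.2) for $\sigma$, its mean under $\mathsf Q_{i,j}$ is $\beta_{i,j}/R$. So (2.1) gives

$$\mathbb E\log(1+500\beta_i')\le\delta_i'+\mathbb E\log(1+\beta_{i,j}/2).\tag{2.8}$$

(b) In the rest of the proof we omit the index $j+1$ from $p$, $q_i$, $\sigma_i$ and $r$. Let $I_j=(u_-,u_+)$. For each of the two endpoints $u$ of $J_j$, put

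$$F^u(y)=\frac{p(y,(u,u_+))}{p(y,I_j)},\qquad F_i^u(y)=\frac{q_i(y,(u,u_+))}{q_i(y,I_j)},\qquad G_i^u=r\,\partial_iF_i^u(Y_{j+1}).$$

By (2.3), $|G_i^u|\le2F_i^u(1-F_i^u)\le1$. By (2.5), at the point $Y_{j+1}$,

$$G_i^u=r\,\frac{\sigma_i(u)-F_i^u\sigma_i(u_-)-(1-F_i^u)\sigma_i(u_+)}{q_i(I_j)}.$$

Since $\sigma_i\ge0$, it follows that

$$\frac{r\sigma_i(u)}{q_i(I_j)}\le(G_i^u)_++\beta_i',\qquad(G_i^u)_+\le G_i^u+\min\{1,\beta_i'\}.$$

Summing over the pieces, we see that the mean of $\beta_{i,j+1}$ under $\mathsf Q_{i,j}(\cdot\mid\xi_j)$ is at most $5\beta_i'+2\sum_u(G_i^u)_+$. Hence, by (2.1),

$$\mathbb E\log(1+\beta_{i,j+1})\le\delta_i''+\mathbb E\Bigl[\log(1+5\beta_i')+4\min\{1,\beta_i'\}+2\sum_uG_i^u\Bigr].$$

For $t\ge0$ we have

$$\log(1+5t)+4\min\{1,t\}\le\log(1+500t),$$

$$\log(1+t/2)\le\log(1+t)-\tfrac14\min\{1,t\}.$$

Put $\Lambda_j=\sum_i\mathbb E\log(1+\beta_{i,j})$. Using (2.8), we obtain

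$$\tfrac14b_j\le\Lambda_j-\Lambda_{j+1}+\Delta_j+2\sum_u\mathbb E\sum_iG_i^u.\tag{2.9}$$

(c) We now use $\sum_i\partial_iF^u=0$. For each value of $\omega_j$, integrate by parts against the density (2.7). This is legitimate because the density and its gradient are integrable, while $F_i^u-F^u$ and its gradient are bounded. We get

$$\mathbb E\sum_iG_i^u=\mathbb E\sum_ir\partial_i(F_i^u-F^u)=-\mathbb E\sum_i(F_i^u-F^u)\bigl(r\partial_i\log p(\cdot,I_j)+r\partial_i\log\chi_{\omega_j}\bigr),$$

where all functions are evaluated at $Y_{j+1}$.

The numbers $F^u$ and $F_i^u$ are the probabilities of the same set of pieces under $\mathsf P_j(\cdot\mid\xi_j)$ and $\mathsf Q_{i,j}(\cdot\mid\xi_j)$. So $\mathbb E(F_i^u-F^u)^2\le\delta_i''/2$. Also, $r\partial_i\log p(Y_{j+1},I_j)$ is the conditional mean of $w_{i,j+1}$ given $(Y_{j+1},\omega_j)$. By the inequalities of Jensen and Cauchy-Schwarz,

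$$\mathbb E\sum_iG_i^u\le\sqrt{\Delta_j/2}\,\bigl(\sqrt{S_{j+1}}+\sqrt{V_j}\bigr).$$

No line crosses an endpoint of $I_0$, so $\Lambda_0=0\le\Lambda_K$. Summing (2.9) over $j$ completes the proof. ∎

The information that the $j$-th refinement of the position reveals about the window is measured by

$$L_j=\mathbb E\log\frac{p_{j+1}(Y_{j+1},I_{j+1})}{p_j(Y_j,I_{j+1})}.$$

LEMMA 4. $L_j\le R^2\bigl(3S_{j+1}+2R\sqrt{S_{j+1}}\bigr)$.

PROOF. (a) Let $h$ be a positive $C^1$ probability density with respect to $\gamma$, with $\nabla\log h$ bounded. Then

$$\int h\log h\,d\gamma\le\int\sum_i(1+|\xi^i|)\Bigl(\frac{\partial\log h}{\partial\xi^i}\Bigr)^2h\,d\gamma.\tag{2.10}$$

This is a known consequence of Gross's inequality [6], which states that $\int h\log h\le\frac12\int|\nabla h|^2/h$ for densities with respect to a standard Gaussian measure. To derive it, write $\xi^i=E-E'$, where each of $E,E'$ is half the sum of the squares of two independent standard Gaussian variables. The squared gradient of $\xi^i$ in these variables is $2(E+E')$, and $\mathbb E[E+E'\mid\xi^i]=1+|\xi^i|$.

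Apply (2.10) to $h(\xi)=p_{j+1}(Y_j-r_j\pi\xi,I_{j+1})/p_j(Y_j,I_{j+1})$, the conditional density of $\xi_j$ given $(Y_j,\omega_j,I_{j+1})$. With $\theta_i=w_{i,j+1}^2\in[0,1]$, this gives

$$L_j\le R^2\,\mathbb E\sum_i(1+|\xi_j^i|)\,\theta_i.\tag{2.11}$$

(b) Condition on $\mathcal G=(P,Y_{j+1},\omega_{j-1})$. The conditional law of $\xi_j$ is proportional to $\chi_{\omega_{j-1}}(Y_{j+1}+r_j\pi\xi)\gamma(d\xi)$. By Lemma 2, the logarithm of the first factor is $R^{-1}$-Lipschitz in each coordinate of $\xi$. Thus, given $\mathcal G$ and all other coordinates, $\xi_j^i$ has second moment at most $2(1+R^{-1})(1-R^{-1})^{-3}<4$.

Consequently $\mu_i=\mathbb E[\,|\xi_j^i|\mid\mathcal G,\xi_j^0,\dots,\xi_j^{i-1}]\le2$. Given $\mathcal G$, the variables $z_i=|\xi_j^i|-\mu_i$ are orthogonal and have second moments at most $4$.

Given $\mathcal G$, the vector $\theta=(\theta_i)$ is a function of $J_j$, which has at most $R^2$ values $J$. Let $\rho_J$ be their conditional probabilities. Two applications of the Cauchy-Schwarz inequality give

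$$\mathbb E\Bigl[\sum_i\theta_iz_i\Bigm|\mathcal G\Bigr]\le\sum_J2\sqrt{\rho_J}\,\|\theta(J)\|_2\le2R\sqrt{\mathbb E[\,\|\theta\|_2^2\mid\mathcal G]}.$$

Since $\|\theta\|_2^2\le\sum_i\theta_i$, the assertion follows from (2.11) and Jensen's inequality. ∎

LEMMA 5. $\displaystyle\sum_{j<K}L_j\ge\Bigl(\frac K2-e\sum_{j<K}b_j\Bigr)\log2-C_n$.

PROOF. Put $\Gamma_j=\mathbb E\log[p_j(Y_j,I_j)/p_j(Y_j,I_{j+1})]$. We have $p_K(Y_K,I_K)\ge\kappa_K(Y_K-P)$ and $p_0\le e^{n+1}$. Therefore

$$\sum_{j<K}(L_j-\Gamma_j)=\mathbb E\log p_K(Y_K,I_K)-\mathbb E\log p_0(Y_0,I_0)\ge-C_n.$$

By (2.6), $\Gamma_j\ge\mathbb P(I_{j+1}\ne J_j)\log2$.

If $I_{j+1}=J_j$, then $|I_{j+1}|\le\lceil|I_j|/R^2\rceil$. Since $|I_0|=2R^K+1$, this happens at most $K/2+2$ times while $|I_j|>1$.

If $|I_j|=1$, the only integer in $I_j$ is the odd number $\tau(P)$. Each line contributing to $q_{i,j}(Y_j,I_j)$ then does so through one unit interval, which starts at $t_\ell(u_-)$. By (2.3), $\beta_{i,j}\ge1/e$. Hence $\mathbb P(|I_j|=1)\le eb_j$, and the assertion follows. ∎

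PROOF OF THEOREM 1. By Proposition 2, only the lower bound remains. Let $\Delta$, $b$ and $S$ be the averages of $\Delta_j$, $b_j$ and $S_{j+1}$ over $0\le j<K$. We have $S_K\le n+1$. The five lemmas and the Cauchy-Schwarz inequality give

$$S\le4\Delta+2b+\frac{n+1}K,\qquad b\le4\Delta+12\sqrt\Delta\,(\sqrt S+1),\tag{2.12}$$

$$\bigl(\tfrac12-eb\bigr)\log2\le R^2\bigl(3S+2R\sqrt S\bigr)+C_n/K.\tag{2.13}$$

Since $24\sqrt{\Delta S}\le S/2+288\Delta$, it follows from (2.12) that

$$S\le600\Delta+48\sqrt\Delta+2(n+1)/K.$$

Thus $S$ and $b$ are small when $\Delta$ and $(n+1)/K$ are small. In view of (2.13), there is an absolute constant $c_0>0$ such that $\Delta\ge c_0$ whenever $K$ is large enough in terms of $n$. By Lemma 1,

$$\log|A|\le\Bigl(n-\frac{c_0}{(n+1)\log R}\Bigr)\log N+C_n.$$

Since $\alpha_n$ is nondecreasing, the restriction to $N=R^K$ does not affect its growth exponent. We may take $c=c_0/(2\log R)$. ∎

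## 3. Exceptional sets

We use the following standard facts (see [4]). A countable union of bounded sets of upper box dimension at most $\delta$ has packing and Hausdorff dimension at most $\delta$. In $\mathbb R^n$ with $\delta<n$, such a union is Lebesgue null and of the first category. In this section $\|\cdot\|$ is the maximum norm.

THEOREM 2. *Let $1\le k\le n$.*

*(a) If $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, then $Z_k(f)$ is a countable union of bounded sets of upper box dimension at most $n-\varepsilon_k$. It is countable if $n=1$.*

*(b) There is a Lipschitz function $f$ on $\mathbb R^n$ for which $Z_k(f)$ has Hausdorff dimension $n-\varepsilon_k$.*

PROOF. (a) Let $x\in Z_k(f)$. By the continuity of $f^\square(x;\cdot)$, we may take $d_1,\dots,d_k$ in (1.1) rational and linearly independent. There is then a rational $\zeta$ with $f^\square(x;d_i)<\langle d_i,\zeta\rangle$ for $0\le i\le k$. So, for some rational $\eta>0$,

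$$(f-\zeta)(x+td_i)\le(f-\zeta)(x)-\eta t\qquad(0\le t\le\eta).$$

There are countably many choices of these data. After a further countable subdivision, an affine change of variables and a rescaling of $f-\zeta$, it suffices to consider a set $E\subset[0,1)^n$ with

$$f(x+te_i)\le f(x)-t\qquad(x\in E,\ 0\le t\le1,\ 0\le i\le k).\tag{3.1}$$

Here $e_0=-(e_1+\dots+e_k)$. Let $L$ be a Lipschitz constant of $f$ on $[-1,2]^n$, and fix an integer $M\ge L+1$.

For every $a\in[N]^n$ such that $N^{-1}(a+[0,1)^n)$ meets $E$, choose a point $x_a$ of the intersection. Group the indices $a$ by their last $n-k$ coordinates and by the residues modulo $M$ of their first $k$ coordinates.

Suppose that $a$ and $a'=a+te_i$ belong to one group, with $t>0$. Then $M\le t<N$ and $\|x_{a'}-x_a-te_i/N\|<1/N$. By (3.1),

$$Nf(x_{a'})\le Nf(x_a)-t+L\le Nf(x_a)-1.$$

Thus $T(a)=\lfloor N(\sup_Ef-f(x_a))\rfloor$ makes each group a graded set of order $MN$ in dimension $k$. Hence at most $M^kN^{n-k}\alpha_k(MN)$ cubes meet $E$. This proves the bound on the dimension. For $n=1$ it shows that $E$ is finite.

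(b) We may assume $k=n$, since we can add variables on which $f$ does not depend. Let $A$ be a nonempty graded set of order $N$, and put $B=10N$. Let $E$ be the set of points $x=\sum_{j\ge1}a_jB^{-j}$ with $a_j\in A$. This self-similar set has disjoint pieces, so its Hausdorff dimension is $\log|A|/\log(10N)$.

Put $h(x)=\sum_jT(a_j)B^{-j}$. We claim that

$$h(y)-h(x)+7N\|x+te_i-y\|\ge\frac t{2N}\qquad(x,y\in E,\ t\ge0).\tag{3.2}$$

This is clear if $x=y$. Otherwise let $a$ and $a'$ be the first digits in which $x$ and $y$ differ, say in place $j$. Then

$$B^j(y-x)=a'-a+v,\qquad B^j(h(y)-h(x))=T(a')-T(a)+v',$$

where $\|v\|\le1/10$ and $|v'|\le1/10$. Put $t'=B^jt$ and $r=\|t'e_i-(a'-a)-v\|$. Then $t'\le r+N$. There are two cases.

(i) If $r\ge1/4$, then $B^j$ times the left side of (3.2) is at least $-N+7Nr\ge3r\ge(r+N)/(2N)$.

(ii) If $r<1/4$, then the nonzero integer vector $a'-a$ is at distance less than $1/2$ from $t'e_i$. It is therefore a positive multiple of $e_i$, and $T(a')\ge T(a)+1$. Now $B^j$ times the left side is at least $9/10\ge(r+N)/(2N)$.

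This proves (3.2). The function

$$f(z)=\sup_{y\in E}\{-h(y)-7N\|z-y\|\}$$

is Lipschitz. For $x\in E$ we have $f(x)\ge-h(x)$ and $f(x+te_i)\le-h(x)-t/(2N)$. Hence $E\subset Z_n(f)$.

Finally, take a sequence of such examples whose dimensions tend to $n-\varepsilon_n$. Multiply each function by a Lipschitz cutoff of compact support equal to $1$ near $[0,1]^n$, and then by a positive constant that makes it $1$-Lipschitz. A sum of translates with disjoint supports has the required property. ∎

In particular, the maximal Hausdorff and packing dimensions of $Z_k(f)$ lie between $n-1/k$ and $n-c/k$. The case $k=n$ is the result stated in the Introduction.

DEFINITION 3. A subset of $\mathbb R^n$, $n\ge2$, is *thin* if it is a countable union of bounded sets of upper box dimension at most $n-\varepsilon_n$. A subset of $\mathbb R$ is thin if it is countable.

Thinness is preserved by countable unions and by locally Lipschitz maps of $\mathbb R^n$ into itself.

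## 4. Necessary optimality conditions

Let $X$ be a separable Banach space, let $Q\subset X$ be any nonempty set, and let $g_0,\dots,g_m$ be locally Lipschitz functions on $X$, where $m\ge1$. For $s\in\mathbb R^m$ consider the problem

$$\text{minimize }g_0(x)\quad\text{subject to}\quad x\in Q,\quad g_i(x)\le s_i\quad(1\le i\le m).\tag{4.1}$$

We write $\mathbf 1$ for a vector whose coordinates are all $1$.

LEMMA 6. *Let $\nu\ge0$, and let $\theta:\mathbb R^\nu\times\mathbb R^{m+1}\to\mathbb R$ be locally Lipschitz with $\theta(a,y+t\mathbf 1)=\theta(a,y)-t$ for all real $t$. There is a thin set $\Sigma\subset\mathbb R^{\nu+m}$ such that $\partial^*\theta(a,y_0,s)\ne\emptyset$ whenever $\theta(a,y_0,s)=0$ and $(a,s)\notin\Sigma$.*

PROOF. Put $\bar\theta(a,z)=\theta(a,0,z)$. Then $\theta(a,y_0,s)=\bar\theta(a,z)-y_0$, where $z=s-y_0\mathbf 1$. If $\partial^*\theta(a,y_0,s)$ is empty, then so is $\partial^*\bar\theta(a,z)$. If $\theta(a,y_0,s)=0$, then $s=z+\bar\theta(a,z)\mathbf 1$. We may therefore take for $\Sigma$ the image of $Z_{\nu+m}(\bar\theta)$ under $(a,z)\mapsto(a,z+\bar\theta(a,z)\mathbf 1)$. It is thin by Theorem 2. ∎

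THEOREM 3. *There is a thin set $\Sigma\subset\mathbb R^m$ with the following property. If $s\notin\Sigma$ and $x_0$ is a local solution of (4.1), then there are $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ such that*

$$\lambda_i(g_i(x_0)-s_i)=0\qquad(1\le i\le m),\tag{4.2}$$

$$\sum_{i=0}^m\lambda_ig_i^\square(x_0;d)\ge0\qquad\forall d\in\mathcal T^*(Q;x_0).\tag{4.3}$$

PROOF. Choose a countable base of open sets on which $g_0$ is bounded. For each member $U$ that meets $Q$, put

$$\theta_U(y)=\inf_{x\in Q\cap U}\ \max_{0\le i\le m}(g_i(x)-y_i).$$

This function is finite, Lipschitz and nonincreasing in each variable. Let $\Sigma$ be the union of the sets given by Lemma 6 with $\nu=0$.

Let $s\notin\Sigma$. Choose $U\ni x_0$ in which $x_0$ is optimal, and put $y=(g_0(x_0),s)$. Then $\theta_U(y)=0$, so there is a vector $-\lambda\in\partial^*\theta_U(y)$. Monotonicity gives $\lambda_i\ge0$, and the directions $\pm\mathbf 1$ give $\sum_i\lambda_i=1$. If $g_i(x_0)<s_i$, a small decrease of $y_i$ leaves $\theta_U\le0$. Hence $\lambda_i=0$ in that case.

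Let $d\in\mathcal T^*(Q;x_0)$, take $x(t)=x_0+td+o(t)$ in $Q$, and put $w_i=g_i^\square(x_0;d)$. Then $g_i(x(t))\le y_i+tw_i+o(t)$. Therefore $-\sum_i\lambda_iw_i\le\theta_U^\square(y;w)\le0$. ∎

Condition (4.3) is (5.9) of [12]. The inclusion (5.8) of [12] cannot be obtained by varying $s$ alone.

EXAMPLE 1. Let $Q=X=\mathbb R^2$, $g_0(x)=2|x_1|-x_2$ and $g_1(x)=x_2-|x_1|$. For every $s$ the solution is $x_0=(0,s)$. The set $\partial^*g_1(x_0)$ is empty, and $0\notin\partial^*g_0(x_0)$.

We therefore also allow translations. Let $X=\mathbb R^n$ and $a=(a_0,\dots,a_m)\in X^{m+1}$, and consider the problem

$$\text{minimize }g_0(x+a_0)\quad\text{subject to}\quad x\in Q,\quad g_i(x+a_i)\le s_i\quad(1\le i\le m).\tag{4.4}$$

THEOREM 4. *Let $X=\mathbb R^n$. For all $(a,s)$ outside a thin subset of $\mathbb R^{n(m+1)+m}$, every local solution $x_0$ of (4.4) admits $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ such that $\lambda_i(g_i(x_0+a_i)-s_i)=0$ for $1\le i\le m$, and*

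$$0\in\sum_{i=0}^m\partial^*(\lambda_ig_i)(x_0+a_i)+N^*(Q;x_0).$$

PROOF. Use a countable base of bounded open sets, and apply Lemma 6 to

$$\theta_U(a,y)=\inf_{x\in Q\cap U}\ \max_{0\le i\le m}(g_i(x+a_i)-y_i).$$

As above, at $y=(g_0(x_0+a_0),s)$ we obtain $(\zeta_0,\dots,\zeta_m,-\lambda)\in\partial^*\theta_U(a,y)$, where $\lambda$ has the required sign, sum and complementarity.

Let $d\in\mathcal T^*(Q;x_0)$ and $v_0,\dots,v_m\in X$. Replace $a_i$ by $a_i+t(v_i-d)$ and $y_i$ by $y_i+tg_i^\square(x_0+a_i;v_i)$. Testing the infimum with $x(t)=x_0+td+o(t)$ shows that $\theta_U\le o(t)$ at the new point. Hence

$$\sum_i\langle v_i-d,\zeta_i\rangle\le\sum_i\lambda_ig_i^\square(x_0+a_i;v_i).$$

Taking $d=0$ and only one $v_i$ nonzero gives $\zeta_i\in\partial^*(\lambda_ig_i)(x_0+a_i)$. Taking all $v_i=0$ gives $-\sum_i\zeta_i\in N^*(Q;x_0)$. ∎

## 5. Calmness and sharpness

We use Clarke's condition [1] in its local form (cf. [12], Definition 5).

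DEFINITION 4. Problem (4.1) is *calm* at a local solution $x_0$ if there are $\rho,\eta>0$ such that $g_0(x)\ge g_0(x_0)-\rho\|s'-s\|_1$ whenever $\|s'-s\|_1<\eta$, $\|x-x_0\|<\eta$, and $x$ is feasible for the right-hand side $s'$.

THEOREM 5. *There is a thin set $\Sigma\subset\mathbb R^m$ with the following property. If $s\notin\Sigma$ and (4.1) is calm at a local solution $x_0$, then (4.2) and (4.3) hold with $\lambda_0=1$ and some $\lambda_1,\dots,\lambda_m\ge0$.*

PROOF. For $U$ as in the proof of Theorem 3 and each positive integer $\rho$, put

$$\phi_{U,\rho}(s)=\inf_{x\in Q\cap U}\Bigl\{g_0(x)+\rho\sum_{i=1}^m(g_i(x)-s_i)_+\Bigr\}.$$

These functions are Lipschitz and nonincreasing in each variable. Let $\Sigma$ be the union of the sets $Z_m(\phi_{U,\rho})$.

Apply calmness with $s_i'=\max\{s_i,g_i(x)\}$. It shows that $\phi_{U,\rho}(s)=g_0(x_0)$ for some $\rho$ and some $U\ni x_0$. Since $s\notin\Sigma$, there is a vector $-\lambda\in\partial^*\phi_{U,\rho}(s)$. As before, $\lambda_i\ge0$ and (4.2) holds.

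For $d\in\mathcal T^*(Q;x_0)$, put $w_i=g_i^\square(x_0;d)$ $(1\le i\le m)$. Testing the infimum with $x(t)=x_0+td+o(t)$ gives

$$-\sum_{i=1}^m\lambda_iw_i\le\phi_{U,\rho}^\square(s;w)\le g_0^\square(x_0;d).\qquad∎$$

The dimension in Theorems 3 and 5 is best possible, even for linear constraints.

THEOREM 6. *Let $Q=X=\mathbb R^m$ and $g_i(x)=x_i$ for $1\le i\le m$. There is a Lipschitz function $g_0$ such that:*

*(a) for every $s$, problem (4.1) has a unique solution and is calm there;*

*(b) the set of $s$ for which this solution admits no nonzero $\lambda\ge0$ satisfying (4.3) has Hausdorff dimension $m-\varepsilon_m$, which is at least $m-1/m$.*

PROOF. Take $f$ from Theorem 2(b) with $k=n=m$, and let $L$ be its Lipschitz constant. Put $g_0(x)=f(x)-(L+1)\sum_ix_i$. This function is strictly decreasing in each variable, so the unique solution is $x_0=s$. The value function is $g_0$ itself, which proves calmness.

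Condition (4.3) reads

$$\lambda_0g_0^\square(s;d)+\sum_{i=1}^m\lambda_id_i\ge0\qquad\forall d\in\mathbb R^m.$$

For $\lambda\ne0$ this forces $\lambda_0>0$ and $-\lambda_0^{-1}(\lambda_1,\dots,\lambda_m)\in\partial^*g_0(s)$. Conversely, every element of $\partial^*g_0(s)$ has nonpositive coordinates and yields such a multiplier. The exceptional set is therefore exactly $Z_m(g_0)=Z_m(f)$. ∎

## References

[1] F. H. CLARKE, *A new approach to Lagrange multipliers*, Mathematics of Operations Research **1** (1976) 165–174.

[2] T. M. COVER and J. A. THOMAS, *Elements of Information Theory*, second edition, Wiley, 2006.

[3] R. ELDAN, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geometric and Functional Analysis **23** (2013) 532–569.

[4] K. FALCONER, *Fractal Geometry: Mathematical Foundations and Applications*, Wiley, 1990.

[5] W. T. GOWERS and J. LONG, *The length of an s-increasing sequence of r-tuples*, arXiv:1609.08688.

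[6] L. GROSS, *Logarithmic Sobolev inequalities*, American Journal of Mathematics **97** (1975) 1061–1083.

[7] J. B. HIRIART-URRUTY, *On optimality conditions in nondifferentiable programming*, Mathematical Programming **14** (1978) 73–86.

[8] M. HOCHMAN and P. SHMERKIN, *Local entropy averages and projections of fractal measures*, Annals of Mathematics **175** (2012) 1001–1059.

[9] A. D. IOFFE, *Typical convexity (concavity) of Dini-Hadamard upper (lower) directional derivatives of functions on separable Banach spaces*, Journal of Convex Analysis **17** (2010) 1019–1032.

[10] H. LUIRO, *On the differentiability of directionally differentiable functions and applications*, arXiv:1208.3971.

[11] D. PREISS and L. ZAJÍČEK, *Directional derivatives of Lipschitz functions*, Israel Journal of Mathematics **125** (2001) 1–27.

[12] Y. YOSHINAGA, *First-order optimality conditions in nondifferentiable programming problems* (received April 6, 1983).

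[13] G. C. YOUNG, *A note on derivates and differential coefficients*, Acta Mathematica **37** (1914) 141–154.
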